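# Exploration under Exogenous Noise Needs Only a Realizable Observation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous block MDP, a small controllable state is observed together with a large, temporally correlated distractor. Polynomial guarantees for this model have required nearly deterministic dynamics, factored observations, resets, or function classes that encode how the distractor evolves. We show that it suffices to have a class $\mathcal O$ containing the true *observation model*. With $S$ controllable states, $A$ actions and horizon $H$, the regret over $T$ episodes is $\tilde O(H\sqrt{SAT(\ln|\mathcal O|+SH)})$, even if an adversary chooses the distractors. The factor $\sqrt{SAT\ln|\mathcal O|}$ is unavoidable, even with no distractor. We do not settle the version of the problem in which only a decoder class is given.

## 1 Introduction and Related Work

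This paper studies online reinforcement learning (RL) when most of what the agent sees is outside its control. The standard model is the exogenous block MDP (Ex-BMDP) of Efroni et al. (2022a). Each observation is generated from a small *endogenous* state, such as a robot's position, and a large *exogenous* state, such as the traffic around it. The open question is whether one can explore with polynomially many episodes, at a cost that does not depend on the exogenous process. The Bellman rank can grow with the number of exogenous states, so the usual theory does not answer it. The available guarantees use one of three kinds of assumption.

**Special structure.** Efroni et al. (2022a) require nearly deterministic endogenous dynamics, and Levine et al. (2024) require deterministic ones. Efroni et al. (2022b) allow stochastic dynamics when the endogenous state is a subset of the observed coordinates.

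**Stronger access.** Mhammedi et al. (2024) solve the general model when the learner can reset to previously visited states.

**Knowledge of the exogenous dynamics.** Xie et al. (2023) show that Ex-BMDPs have coverability at most $SA$. This gives guarantees under Bellman completeness, realizable density ratios (Amortila et al., 2024a), or a realizable model of the whole MDP (Amortila et al., 2024b). Each of these objects depends on how the distractor evolves.

Our approach parallels an argument of Chen and Jiang (2019) about batch RL. Their minimax algorithm has a class $\mathcal F$ of candidates and a helper class $\mathcal G$ that measures the candidates' Bellman errors. Their Corollary 6 builds a sufficient helper class from a realizable model class, by letting every model examine every candidate. We build helpers from models that say nothing about the exogenous dynamics. Such a model cannot compute a Bellman backup. It can, however, compute where another policy would have gone on the exogenous sequence that just occurred. Our results are as follows.

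1. We give an online minimax algorithm that uses these computations as importance weights. It has $\sqrt T$ regret (Theorem 1).
2. Every Ex-BMDP is polynomially learnable from a realizable class of observation models (Corollary 2). No resets, determinism, reachability or mixing are needed.
3. If $Q^\star$ and the endogenous transitions are realizable, the exogenous process may also drive the transitions and rewards (Corollary 3).
4. We prove a lower bound of $\Omega(\sqrt{SAT\ln|\mathcal O|})$, which already holds for ordinary block MDPs (Theorem 5).

The results are information-theoretic, since the algorithm enumerates its classes.

## 2 Preliminaries

### 2.1 MDPs with Exogenous Inputs

Let $\mathcal Z$ be a set of $S$ endogenous states and $\mathcal A$ a set of $A$ actions. The observation space $\mathcal X$ and the exogenous space $\Xi$ are finite but arbitrarily large.

Before episode $t$, the environment fixes a hidden *input sequence* $\xi^t=(\xi_1,\dots,\xi_H)\in\Xi^H$. It may depend arbitrarily on earlier episodes. Then $z_1\sim P_0$, and for $h=1,\dots,H$:

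- the learner sees $x_h\sim q_h(\cdot\mid z_h,\xi_h)$ and chooses $a_h$;
- it receives a reward $r_h$ with mean $R_h(x_h,a_h)$, and $z_{h+1}\sim P_h(\cdot\mid x_h,a_h)$.

All draws use fresh randomness. Rewards are nonnegative, and from any state onward they sum to at most $1$. Let $J_t$ be the expected return in episode $t$, conditional on $\xi^t$ and all earlier episodes.

The environment is an **Ex-BMDP** if $P_h$ and $R_h$ depend on $x_h$ only through $z_h$. The usual definition also draws the inputs from a fixed Markov chain, which we do not require. Let $v^\star$ be the optimal value of the tabular MDP on $\mathcal Z$. Once the inputs are fixed, any policy is a randomized history-dependent policy in that MDP, so $J_t\le v^\star$. The regret is
$$\mathrm{Reg}_T:=\sum_{t=1}^T(v^\star-J_t).$$

### 2.2 Observation Models

**Definition 1 (Observation model).** An observation model is a pair $(\phi,e)$ with $\phi_h:\mathcal X\to\mathcal Z$ and $e_h:\mathcal X\times\mathcal Z\to\Delta(\mathcal X)$. It is *correct* if, whenever $q_h(x\mid z,\xi)>0$,
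$$\phi_h(x)=z\qquad\text{and}\qquad e_h(\cdot\mid x,z')=q_h(\cdot\mid z',\xi)\ \text{ for all }z'.$$

The decoder $\phi$ reads off the endogenous state. The kernel $e$ says how the same scene would look from another endogenous state. In the definition of Efroni et al. (2022a), an observation determines both $z$ and $\xi$, so the emission kernel $q$ determines a correct observation model.

The learner is given a finite class $\mathcal O$ of observation models, which is *realizable* if one of them is correct. We write $\Phi$ for the set of decoders that occur in $\mathcal O$, so $|\Phi|\le|\mathcal O|$.

## 3 Bellman Error Minimization with Exogenous Inputs

### 3.1 Weighted Bellman Errors

A *candidate* $f$ consists of a policy $\pi^f_h:\mathcal X\to\mathcal A$ and values $V^f_h:\mathcal X\to[0,1]$, with $V^f_{H+1}=0$. Its residual at step $h$ is
$$\Delta^f_h:=V^f_h(x_h)-r_h-V^f_{h+1}(x_{h+1}),\qquad |\Delta_h^f|\le2 .$$
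When $\pi^f$ is played, the residuals sum to the gap between the promised return and the actual one. We cannot afford to play every candidate, so we reweight the residuals seen under a mixture. The natural weight is a ratio of occupancies. Marginal occupancies depend on the law of the inputs, but occupancies *conditional on the inputs* do not.

**Helpers.** A *helper* $g=(\phi,e,\tilde P)$ is an observation model together with a guess $\tilde P$ for $(P_0,\dots,P_{H-1})$. Given the observations of an episode, it computes for each candidate $f$
$$b^{f}_1=\tilde P_0,\qquad b^{f}_{h+1}(z')=\sum_{z,x}b^{f}_h(z)\,e_h(x\mid x_h,z)\,\tilde P_h\big(z'\mid x,\pi^f_h(x)\big).\tag{1}$$

Fix a step size $\eta>0$ and put $\gamma:=4H\eta$. Suppose the episode was played by a candidate drawn from $p\in\Delta(\mathcal F)$. With the convention $0/0=0$, define
$$n^f_h:=b^f_h(\phi_h(x_h))\,\mathbb I[\pi^f_h(x_h)=a_h],\qquad w^{f,g}_h:=\frac{n^f_h}{\mathbb E_{f'\sim p}[n^{f'}_h]+\gamma n^f_h}.$$
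The weighted Bellman error of $f$ according to $g$ is
$$X(f,g):=\sum_{h=1}^H w^{f,g}_h\Delta^f_h .$$

The weight $w_h^{f,g}$ is known once $a_h$ is chosen. For every helper, correct or not,
$$0\le w^{f,g}_h\le1/\gamma,\qquad \mathbb E_{f\sim p}[w^{f,g}_h]\le1.\tag{2}$$
Consequently,
$$|\eta X(f,g)|\le\tfrac12,\qquad \mathbb E_{f\sim p}|X(f,g)|\le2H.\tag{3}$$

**The minimax algorithm.** Let $p_1$ and $\nu_1$ be uniform on finite classes $\mathcal F$ of candidates and $\mathcal G$ of helpers. In episode $t$:

1. Draw $f_t\sim p_t$ and play $\pi^{f_t}$.
2. Compute $X_t(f,g)$ for all pairs, with $p=p_t$.
3. Set $p_{t+1}(f)\propto p_t(f)\,u_t(f)$, where
$$u_t(f):=\frac{1+\eta V^f_1(x_1)}{1+\eta\,\mathbb E_{g\sim\nu_t}X_t(f,g)}.$$
4. Set $\nu_{t+1}(g)\propto\nu_t(g)\exp(\beta G_t(g))$, where
$$G_t(g):=\mathbb E_{f\sim p_t}\big[X_t(f,g)-2\eta X_t(f,g)^2\big].$$

Candidates gain weight by promising a high return and lose it when their residuals are positive. Helpers gain weight by exposing positive residuals, and they pay for the variance they introduce.

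### 3.2 Analysis of the Minimax Algorithm

We need one assumption on each class.

**Assumption 1 (Realizability).** There are $f^\star\in\mathcal F$ and a number $v^\circ$ such that, in every episode:

- $\mathbb E[V_1^{f^\star}(x_1)\mid\text{the learner's history before the episode}]\ge v^\circ$;
- for every $h$, $\mathbb E[\Delta_h^{f^\star}\mid\text{the learner's history up to }a_h]\le0$ whenever $a_h=\pi^{f^\star}_h(x_h)$.

**Assumption 2 (Accurate helper).** Some $g^\star=(\phi,e,\tilde P)\in\mathcal G$ has a correct observation model. It also satisfies $\|\tilde P_0-P_0\|_1\le\epsilon_{\mathcal G}$ and $\|\tilde P_h(\cdot\mid x,a)-P_h(\cdot\mid x,a)\|_1\le\epsilon_{\mathcal G}$ for all $h<H$, all $a$, and all $x$ that can be emitted at step $h$.

**Theorem 1 (Regret of the minimax algorithm).** Let Assumptions 1 and 2 hold, and set
$$\eta=\sqrt{\frac{\ln(2|\mathcal F|/\delta)}{21H^2SAT}},\qquad \beta=\frac1{6H}\sqrt{\frac{8\ln|\mathcal G|}{T}}.$$
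With probability at least $1-\delta$,
$$\sum_{t=1}^T(v^\circ-J_t)\le15H\sqrt{SAT\ln\frac{2|\mathcal F|}{\delta}}+5H\sqrt{T\ln|\mathcal G|}+6H^2\epsilon_{\mathcal G}T .$$

The proof is in Appendix A. We make three remarks.

1. The algorithm never has to identify $g^\star$. A wrong helper cannot hurt $f^\star$ in expectation, because its weights are nonnegative and are fixed before the residual is seen.
2. The complexity of $\mathcal G$ is not multiplied by $SA$, because (3) bounds every helper's gain by $O(H)$.
3. Suppose the input sequences are i.i.d. across episodes. Then $J_t\in[0,1]$ has conditional mean $v^{p_t}$, the value of the mixture $p_t$. By Azuma–Hoeffding, $\sum_tJ_t\le\sum_tv^{p_t}+\sqrt{T\ln(1/\delta)/2}$ with probability $1-\delta$. So the theorem also bounds the suboptimality of the average of $p_1,\dots,p_T$.

## 4 On Realizability

We now show that a realizable class of observation models supplies both assumptions. We then give examples and compare it with earlier conditions.

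### 4.1 Observation Models Suffice

**Corollary 2 (Ex-BMDPs).** In any Ex-BMDP, given a realizable class $\mathcal O$, there is an algorithm that with probability at least $1-\delta$ has
$$\mathrm{Reg}_T=O\left(H\sqrt{SAT\Big(\ln\frac{|\Phi|}{\delta}+SH\ln(2SAHT)\Big)}+H\sqrt{T\ln|\mathcal O|}\right).$$
If the input sequences are i.i.d. across episodes, it finds an $\epsilon$-optimal mixture of policies after
$$\tilde O\left(\frac{H^2\big(SA\ln(|\Phi|/\delta)+S^2AH+\ln|\mathcal O|\big)}{\epsilon^2}\right)$$
episodes.

*Proof.* Let $m=H^2ST$.

Let $\mathcal F$ contain every candidate of the form $\pi_h^f=\pi_h\circ\phi_h$ and $V^f_h=V_h\circ\phi_h$. Here $\phi\in\Phi$, $\pi_h:\mathcal Z\to\mathcal A$, and $V_h:\mathcal Z\to\{0,1/m,\dots,1\}$. Then
$$\ln|\mathcal F|\le\ln|\Phi|+SH\ln(A(m+1)).$$
To define $f^\star$, take the correct decoder and work backward from $V_{H+1}=0$. Let $\pi_h(z)$ maximize $R_h(z,a)+\sum_{z'}P_h(z'\mid z,a)V_{h+1}(z')$. Let $V_h(z)$ be this maximum, rounded down to the grid. Whatever the inputs are, the residual at $a_h=\pi_h(z_h)$ has nonpositive conditional mean. Each rounding loses at most $1/m$, so Assumption 1 holds with $v^\circ=v^\star-H/m$.

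Let $\mathcal G$ pair each $(\phi,e)\in\mathcal O$ with each tabular transition model whose probabilities are multiples of $1/m$, read through $\phi$. Then
$$\ln|\mathcal G|\le\ln|\mathcal O|+S^2AH\ln(m+1).$$
Every distribution on $\mathcal Z$ is within $S/m$ in $\ell_1$ of one on this grid. So Assumption 2 holds with $\epsilon_{\mathcal G}=S/m$.

The two roundings add at most $TH/m+6H^2ST/m\le7$ to the regret. Theorem 1 and the third remark give both claims. ∎

Dietterich et al. (2018) consider a broader model, in which the inputs may also affect transitions and rewards. The same algorithm covers it.

**Corollary 3 (Input-driven dynamics).** Suppose the inputs follow a fixed unknown Markov chain, independently across episodes, and $x_h$ determines $\xi_h$. Let $P_h$ and $R_h$ depend arbitrarily on $(x_h,a_h)$. The learner has a realizable $\mathcal O$, a finite class $\mathcal P\ni P$, and a finite class $\mathcal Q\ni Q^\star$ of $[0,1]$-valued functions. Then it finds an $\epsilon$-optimal mixture of policies with probability $1-\delta$ after
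$$O\left(\frac{H^2\big(SA\ln(2|\mathcal Q|/\delta)+\ln(|\mathcal O||\mathcal P|)\big)}{\epsilon^2}\right)$$
episodes.

*Proof.* The observations form an MDP. Let $\mathcal F$ consist of the greedy policy and the greedy values of each member of $\mathcal Q$. By the Bellman equation, Assumption 1 holds with $v^\circ$ equal to the optimal value of this MDP. The class $\mathcal G=\mathcal O\times\mathcal P$ satisfies Assumption 2 with $\epsilon_{\mathcal G}=0$. Apply Theorem 1 and the third remark. ∎

### 4.2 Natural Examples

**Emission classes.** A class of block emission kernels containing $q$ gives a realizable $\mathcal O$ that is no larger. Model-based algorithms for ordinary block MDPs make this kind of assumption (Uehara et al., 2022).

**Invertible encoders.** Suppose $x=\psi_\star^{-1}(z,\xi)$ for an unknown bijection $\psi_\star:\mathcal X\to\mathcal Z\times\Xi$ in a class $\Psi$. Each $\psi=(\psi_1,\psi_2)\in\Psi$ gives an observation model. Its decoder is $\psi_1$, and $e(\cdot\mid x,z')$ is the point mass at $\psi^{-1}(z',\psi_2(x))$. So a class of encoders is enough, however nonlinearly they mix the two components. Factored observations (Efroni et al., 2022b) are the special case in which $\psi$ permutes coordinates.

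### 4.3 Earlier Conditions Are Not Implied

One might try to obtain Corollary 2 by closing a class under Bellman backups, or by listing the marginal density ratios. Either route can cost as much as the size of $\Xi$.

**Proposition 4.** For every $n$, there is a family of Ex-BMDPs with $S=A=H=2$ and $|\Xi|=2n$, with a common realizable class of size $|\mathcal O|=2$, such that the following holds. Across the family, one decoder-based value function has $2^n$ distinct Bellman backups, and one pair of policies has $2^n$ distinct marginal density ratios.

*Proof.* Let $x=(z,y,c)\in\{0,1\}^2\times[n]$ and $\xi=(y,c)$. The class has two invertible encoders, which declare $z$ or $y$ to be endogenous. The coordinate $c$ is uniform and constant within an episode. Rewards are zero, $z_1=0$, and $z_2=a_1$. For each $\sigma:[n]\to\{0,1\}$, include two instances.

In the first, $y_1=0$ and $y_2=\sigma(c)$. The backup of the function $x\mapsto y$ is $\sigma(c)$.

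In the second, $y_1=\sigma(c)$ and $y_2=0$. Compare the policy $a_1=y_1$ with the uniform policy. Their density ratio at $x_2=(z,0,c)$ is $2\,\mathbb I[z=\sigma(c)]$. ∎

## 5 On Optimality

The leading term of Corollary 2 multiplies the cost of exploration, $SA$, by the cost of representation learning, $\ln|\Phi|$. Tabular lower bounds give $\sqrt{SAT}$. Contextual bandit lower bounds give roughly $\sqrt{AT\ln|\Phi|}$ (Agarwal et al., 2012). We show that the full product is necessary.

**Theorem 5.** Let $A\ge2$, $S\ge\max\{32,2A\}$ and $H\ge1+\lceil\log_AS\rceil$. Let $n$ be an integer with
$$11T\ln(2A)\le n\le e^{T/(SA)}.$$
There is a family of Ex-BMDPs with $|\Xi|=1$ and a common realizable class with $|\mathcal O|\le n^3$, such that every algorithm has
$$\mathbb E[\mathrm{Reg}_T]\ge\frac1{66}\sqrt{SAT\ln n}$$
on some member of the family.

*Proof.* We hide a contextual bandit at one leaf of a tree and combine two arguments.

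1. Recognizing that leaf takes on the order of $A\ln n/\epsilon^2$ visits.
2. An algorithm cannot make that many visits to most leaves.

**Construction.** Put
$$B=\lfloor S/2\rfloor,\qquad m=\lceil4T/B\rceil,\qquad \epsilon=\sqrt{A\ln n/(8m)}.$$
The hypotheses give $B\ge16$, $m\le5T/B\le T/3$, $\epsilon\le1/2$ and $n\ge256$.

The first $H-1$ steps form a known deterministic graph, with at most $B$ states per layer, in which the learner selects one of $B$ leaves. At leaf $b'$ it sees $(b',c)$, where $c$ is a fresh uniform vector in $\mathcal A^{n^2}$. Instances are indexed by $(b,i)\in[B]\times[n^2]$. In instance $(b,i)$, the only reward comes from the last action $a$. It is Bernoulli with mean
$$\tfrac12+\epsilon\,\mathbb I[b'=b]\big(\mathbb I[a=c_i]-1/A\big).$$

This is a block MDP. Each leaf $b'\ne b$ is one endogenous state. Leaf $b$ consists of $A$ equally likely states, one for each value of $c_i$. The last layer therefore has $B-1+A\le S$ states. Each instance gives one observation model, so $|\mathcal O|\le Bn^2\le n^3$.

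Write $\mathbb P_{b,i}$ for the law of the interaction in instance $(b,i)$. Write $\mathbb P_\varnothing$ for its law when the final reward always has mean $1/2$. Let $N_b$ be the number of visits to leaf $b$ in the $T$ episodes.

**Recognizing a leaf.** Fix $b$. After episode $T$, force further visits to $b$, with a fixed action, until there have been at least $m+1$. Stop the record just before the reward of visit $m+1$. The event $\{N_b>m\}$ is determined by this record.

Let $(c^s,a^s,r^s)$ be the data of visit $s$. On the stopped record, the likelihood ratio of $\mathbb P_{b,i}$ to $\mathbb P_\varnothing$ is
$$L_i=\prod_{s=1}^m\Big(1+2\epsilon(2r^s-1)\big(\mathbb I[a^s=c^s_i]-1/A\big)\Big).$$

Partition $[n^2]$ into $n$ groups of size $n$. For a group $I$, let $L_I=\frac1n\sum_{i\in I}L_i$ and $C_I=(c_i^s)_{i\in I,\,s\le m}$. Let $Y=(a^s,r^s)_{s\le m}$. The total variation distance between $\frac1n\sum_{i\in I}\mathbb P_{b,i}$ and $\mathbb P_\varnothing$ on the record equals $\mathbb E_\varnothing(1-L_I)_+$. This is the mean of a $[0,1]$-valued function of $(C_I,Y)$.

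First evaluate this mean as if $C_I$ and $Y$ were independent. Given $Y$, the variables $L_i$ are then independent with mean $1$, and their second moments are at most
$$(1+4\epsilon^2/A)^m\le e^{4\epsilon^2m/A}=\sqrt n .$$
So the mean of $(1-L_I)_+$ is $\frac12\mathbb E|1-L_I|\le\frac12n^{-1/4}\le\frac18$.

Next we account for the dependence. Under $\mathbb P_\varnothing$, the blocks $C_I$ are mutually independent, and $Y$ takes at most $(2A)^m$ values. Their mutual informations therefore satisfy $\sum_I\mathrm I(C_I;Y)\le m\ln(2A)$. By Pinsker's and Jensen's inequalities, the distance between the joint law of $(C_I,Y)$ and the product of its marginals, averaged over $I$, is at most
$$\sqrt{m\ln(2A)/(2n)}\le\tfrac18 .$$
Adding the two bounds gives
$$\frac1{n^2}\sum_i\mathbb P_{b,i}(N_b>m)\le\mathbb P_\varnothing(N_b>m)+\tfrac14 .$$

**Counting visits.** Since $\sum_bN_b=T$, the average of $\mathbb P_\varnothing(N_b>m)$ over $b$ is at most $T/(Bm)\le1/4$. Hence some instance $(b,i)$ has $\mathbb P_{b,i}(N_b\le m)\ge1/2$.

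In that instance, each episode at another leaf loses $\epsilon(1-1/A)\ge\epsilon/2$ in mean reward, and no action has mean reward above $v^\star$. Using $B\ge S/3$,
$$\mathbb E[\mathrm{Reg}_T]\ge\frac12\cdot\frac{2T}3\cdot\frac\epsilon2\ge\frac16\sqrt{\frac{ABT\ln n}{40}}\ge\frac1{66}\sqrt{SAT\ln n}.\qquad∎$$

In the range of Theorem 5, once $\ln n\ge SH\ln(2SAHT)$, the upper and lower bounds differ by a factor $O(H)$. At the smallest horizon allowed, this factor is $O(\ln S)$.

## 6 Discussions and Related Work

Given a realizable observation model, stochastic Ex-BMDPs can be learned from polynomially many ordinary episodes. For large classes, adversarial distractors raise the minimax regret by at most a factor of order $H$. We close with the limits of this result and the origins of its ingredients.

**Decoder classes alone.** Much of the block MDP literature assumes only a realizable decoder class (e.g., Mhammedi et al., 2023), and the reset-based result of Mhammedi et al. (2024) needs no more. Our assumption is stronger, and we do not show that decoders alone give a polynomial bound without resets. Corollary 2 does restrict the possible counterexamples, as Chen and Jiang's Corollary 6 did for batch RL. Any family of Ex-BMDPs with at most exponentially many block emission kernels is polynomially learnable, however many exogenous processes it contains.

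**Computation and horizon.** The algorithm maintains weights over all of $\mathcal F$ and $\mathcal G$. We do not know an oracle-efficient version, or the right dependence on $H$.

**Related work on the ingredients.** Building a helper class from realizable models appears earlier in Chen and Jiang (2019). So does the observation that hidden states bound concentratability by $SA$, which Xie et al. (2023) extended to Ex-BMDPs.

Weighted Bellman errors as a minimax objective appear in Xie and Jiang (2020) and Jiang and Huang (2020). The quantity $V_1^f(x_1)-X(f,g)$ is a doubly robust value estimate (Kallus and Uehara, 2020). The closest online algorithm is that of Amortila et al. (2024a), which combines optimism with clipped density ratios. It uses marginal ratios in a fixed MDP. Ours are conditional on the inputs, and that is why they can be realized without knowing the exogenous dynamics.

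Replaying recorded inputs under other policies is standard when the exogenous variables and the endogenous dynamics are known (Sinclair et al., 2023). Here neither is known. The candidate update and its smoothing follow EXP4 (Auer et al., 2002) and implicit exploration (Neu, 2015).

## Appendix A: Proof of Theorem 1

The proof has three steps.

1. The candidate $f^\star$ keeps its weight, whatever the helpers do (Lemma 6).
2. The two updates bound its growth by the promised return minus the gain of $g^\star$ (Lemma 7).
3. In expectation, that difference is at most the actual return plus a small error (Lemma 8).

**Additional notation.** Let
$$\bar X_t(f):=\mathbb E_{g\sim\nu_t}X_t(f,g),\qquad \bar V_t:=\mathbb E_{f\sim p_t}V_1^f(x_1),\qquad Y_t:=\bar V_t-G_t(g^\star).$$
By (3), $2\eta X_t^2\le|X_t|$. Hence $G_t(g)\in[-4H,2H]$ for every $g$, and $Y_t$ lies in an interval of length at most $7H$.

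**Lemma 6.** With probability at least $1-\delta/2$,
$$\sum_t\ln u_t(f^\star)\ge\eta Tv^\circ-\eta^2T-\ln(2/\delta).$$

*Proof.* Condition on the learner's history before episode $t$. For each $h$, the coefficient
$$\frac{\mathbb E_{g\sim\nu_t}w_h^{f^\star,g}}{1+\eta V_1^{f^\star}(x_1)}$$
is nonnegative and is determined by the history up to $a_h$. It vanishes unless $a_h=\pi_h^{f^\star}(x_h)$. By Assumption 1, its product with $\Delta_h^{f^\star}$ has nonpositive mean. Using $1/(1+y)\le1-y+y^2$ for $y\ge0$,
$$\mathbb E\Big[\frac1{u_t(f^\star)}\Big]\le\mathbb E\Big[\frac1{1+\eta V_1^{f^\star}(x_1)}\Big]\le1-\eta v^\circ+\eta^2\le e^{-\eta v^\circ+\eta^2}.$$
So the product of the factors $e^{\eta v^\circ-\eta^2}/u_t(f^\star)$ is a nonnegative supermartingale that starts at $1$. Markov's inequality finishes the proof. ∎

The next lemma uses the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $N$ experts with arbitrary gains in an interval of length $D$, the step size $\sqrt{8\ln N/T}/D$ gives regret at most $D\sqrt{T\ln N/2}$.

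**Lemma 7.** On every run of the algorithm,
$$\sum_t\ln u_t(f^\star)\le\ln|\mathcal F|+\eta\sum_tY_t+5\eta H\sqrt{T\ln|\mathcal G|}+4H\eta^2T .$$

*Proof.* Put $y=\eta\bar X_t(f)$, so that $|y|\le1/2$. Then $1/(1+y)\le1-y+2y^2$ and $1/(1+y)\le1+2|y|$. Therefore
$$u_t(f)\le1-y+2y^2+\eta V_1^f(x_1)+2\eta|y| .$$
By (3), $\mathbb E_{f\sim p_t}|y|\le2H\eta$. By Jensen's inequality, $\bar X_t(f)^2\le\mathbb E_{g\sim\nu_t}X_t(f,g)^2$. Averaging over $f\sim p_t$ and using $\ln s\le s-1$ gives
$$\ln\mathbb E_{f\sim p_t}u_t(f)\le\eta\big(\bar V_t-\mathbb E_{g\sim\nu_t}G_t(g)\big)+4H\eta^2 .$$

Since $p_{T+1}(f^\star)\le1$, unrolling the candidate update gives
$$\sum_t\ln u_t(f^\star)\le\ln|\mathcal F|+\sum_t\ln\mathbb E_{f\sim p_t}u_t(f).$$

The guarantee for exponential weights, with $D=6H$, gives
$$\sum_t\mathbb E_{g\sim\nu_t}G_t(g)\ge\sum_tG_t(g^\star)-5H\sqrt{T\ln|\mathcal G|}.$$
Combining the last three displays proves the lemma. ∎

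The last lemma is the only one that uses the exogeneity of the inputs.

**Lemma 8.** Conditional on $\xi^t$ and all earlier episodes,
$$\mathbb E[Y_t]\le J_t+16H^2SA\,\eta+6H^2\epsilon_{\mathcal G}.$$

*Proof.* Fix the conditioning. Write $p=p_t$, $g^\star=(\phi,e,\tilde P)$ and $\kappa=H\epsilon_{\mathcal G}$. Throughout, $\mathbb E_f$ averages over $f\sim p$, and sums over $x$ range over the observations that can be emitted with input $\xi_h$.

With the inputs fixed, the observations form an MDP. Let $d_h^f(x,a)$ be the occupancy of $\pi^f$ in it, and let $d_h=\mathbb E_fd_h^f$ be the occupancy of the mixture that is played. The mean residual
$$D_h^f(x,a):=\mathbb E[\Delta_h^f\mid x_h=x,\,a_h=a]$$
does not depend on which policy is played. Telescoping the residuals under each $\pi^f$ gives
$$J_t=\mathbb E[\bar V_t]-\sum_h\mathbb E_f\langle d_h^f,D_h^f\rangle.\tag{4}$$

*The weights of $g^\star$.* Since the observation model is correct, $e_h(\cdot\mid x_h,z)=q_h(\cdot\mid z,\xi_h)$ for every $x_h$ that can occur. So the vector $b_h^f$ in (1) depends on the episode only through its inputs. Moreover, (1) is the recursion for the law of $z_h$ under $\pi^f$, with $\tilde P$ in place of $P$. Each step adds at most $\epsilon_{\mathcal G}$ to the $\ell_1$ error.

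Define
$$\tilde d_h^f(x,a):=b_h^f(\phi_h(x))\;q_h(x\mid\phi_h(x),\xi_h)\;\mathbb I[\pi_h^f(x)=a],\qquad\tilde d_h:=\mathbb E_f\tilde d_h^f .$$
Then $\|\tilde d_h^f-d_h^f\|_1\le\kappa$ and $\|\tilde d_h-d_h\|_1\le\kappa$. The factor $q_h$ cancels in the ratio, so $w_h^{f,g^\star}$ is the function
$$w_h^f=\frac{\tilde d_h^f}{\tilde d_h+\gamma\tilde d_h^f}$$
evaluated at $(x_h,a_h)$. In particular,
$$\tilde d_h^f-\tilde d_hw_h^f=\gamma\,\tilde d_h^fw_h^f\ge0.\tag{5}$$
Since $b_h^f\le1$ and $\mathbb E_fw_h^f\le1$ pointwise,
$$\mathbb E_f\sum_{x,a}\tilde d_h^fw_h^f\le\sum_{x,a}q_h(x\mid\phi_h(x),\xi_h)=SA.\tag{6}$$

*Bias.* The triangle inequality, together with (2), (5) and (6), gives
$$\begin{aligned}\mathbb E_f\|d_h^f-d_hw_h^f\|_1&\le\mathbb E_f\|d_h^f-\tilde d_h^f\|_1+\mathbb E_f\|\tilde d_h^f-\tilde d_hw_h^f\|_1+\mathbb E_f\|(\tilde d_h-d_h)w_h^f\|_1\\&\le2\kappa+\gamma SA .\end{aligned}$$
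We have $\mathbb E[X_t(f,g^\star)]=\sum_h\langle d_hw_h^f,D_h^f\rangle$ and $|D_h^f|\le2$. Comparing with (4) and using $\gamma=4H\eta$,
$$\mathbb E\big[\bar V_t-\mathbb E_fX_t(f,g^\star)\big]\le J_t+4H\kappa+8H^2SA\,\eta.\tag{7}$$

*Second moment.* By Cauchy–Schwarz, $X_t(f,g^\star)^2\le4H\sum_h(w_h^{f,g^\star})^2$. By (5), $\tilde d_hw_h^f\le\tilde d_h^f$. By (2), $\mathbb E_f(w_h^f)^2\le1/\gamma$. Hence
$$\mathbb E_f\sum_{x,a}d_h(w_h^f)^2\le\mathbb E_f\sum_{x,a}\tilde d_h^fw_h^f+\frac\kappa\gamma\le SA+\frac\kappa\gamma .$$
It follows that
$$2\eta\,\mathbb E\big[\mathbb E_fX_t(f,g^\star)^2\big]\le8H^2SA\,\eta+2H\kappa.\tag{8}$$
Adding (7) and (8) proves the lemma. ∎

**Proof of Theorem 1.** By Lemma 8 and the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\sum_tY_t\le\sum_tJ_t+16H^2SA\,\eta T+6H^2\epsilon_{\mathcal G}T+5H\sqrt{T\ln(2/\delta)} .$$
Combine this with Lemmas 6 and 7 and divide by $\eta$. Since $1+4H+16H^2SA\le21H^2SA$, with probability at least $1-\delta$,
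$$\sum_t(v^\circ-J_t)\le\frac{\ln(2|\mathcal F|/\delta)}{\eta}+21H^2SA\,\eta T+5H\sqrt{T\ln(2/\delta)}+5H\sqrt{T\ln|\mathcal G|}+6H^2\epsilon_{\mathcal G}T .$$
For the stated $\eta$, the first two terms sum to at most $10H\sqrt{SAT\ln(2|\mathcal F|/\delta)}$. The third is at most half of that quantity. This gives the bound. ∎
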